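# The Delta Method for Sparse High-Dimensional Vector Autoregressions and Its Exact Range of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most quantities reported from a vector autoregression, such as impulse responses, long-run multipliers and partial coherences, are nonlinear functions of all its parameters. We consider stable $p$-dimensional models whose coefficient and innovation covariance matrices have at most $k$ non-zero entries in each row and column, and we de-sparsify every functional that is smooth in the spectral norm. With $n$ Gaussian observations the error is of order $n^{-1/2}+k^2\log p/n$. If $k^2\log p=o(\sqrt n)$, the estimator is asymptotically normal with the classical delta-method variance, and resampling the residuals gives a valid bootstrap. The main result is that this condition is also necessary when $p$ grows polynomially faster than $n$. The rate is minimax for long-run multipliers, for impulse responses at every horizon from eight on, and for the inverse spectral density. The limit of root-$n$ inference for these quantities is therefore $k\approx n^{1/4}$, far below the limit $n^{1/2}$ known for regression coefficients.

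## 1. Introduction

Vector autoregressions are rarely fitted for the sake of their coefficients. What is reported is the response of one series to another, a share of a forecast error variance, or a measure of dependence in the frequency domain. To be specific, let $X_1,\dots,X_n$ be observations from the stationary $p$-dimensional VAR($d$) process
$$X_t=\sum_{s=1}^dA^{(s)}X_{t-s}+\varepsilon_t=\Xi W_{t-1}+\varepsilon_t, \tag{1}$$
where $\Xi=(A^{(1)},\dots,A^{(d)})$, $W_t=(X_t^\top,\dots,X_{t-d+1}^\top)^\top$, and the $\varepsilon_t$ are i.i.d. with mean zero and covariance matrix $\Sigma$. Each quantity above is a functional $f(\theta)$ of $\theta=(\Xi,\Sigma)$. For fixed $p$, the delta method and the residual bootstrap treat all of them at once; see Lütkepohl (1990) and Kilian and Lütkepohl (2017).

In this paper $p$ may be much larger than $n$, and each row and column of $\Xi$ and $\Sigma$ has at most $k$ non-zero entries. We ask for which $k$ such a general theory still exists.

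Some notation is needed. We write $\|\cdot\|_2$ for the Euclidean and the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $\langle B,B'\rangle=\operatorname{tr}(B^\top B')$. The unit vectors are $e_j$. For a random variable, $\|Y\|_{E,q}=(E|Y|^q)^{1/q}$, and for a random vector, $[Y]=\sup_{\|u\|_2=1}\|u^\top Y\|_{E,8}$. The companion matrix of (1) is $\mathbb A$, and $J=(I_p,0,\dots,0)^\top$. The order $d$ is fixed and $p\to\infty$. Constants $c,C$ do not depend on $n,p,k$. Limit statements hold along every sequence of models satisfying the stated conditions, and hence uniformly.

This model class is that of Krampe, Kreiss and Paparoditis (2021). They noted that $\Gamma=\operatorname{Var}(W_t)$ need not have a sparse inverse, and proposed to compute it from the fitted model. With this idea they extended the de-sparsified lasso of Zhang and Zhang (2014) and van de Geer et al. (2014) to VAR coefficients and justified a Gaussian bootstrap. Their condition is of the form $k^6\|\Gamma^{-1}\|_\infty^2=o(\sqrt n)$ up to logarithms, where $\|\cdot\|_\infty$ is the row-sum norm. For a single coefficient, Deshpande, Javanmard and Mehrabi (2023) need $k\log p=o(\sqrt n)$ and an $\ell_1$ bound on $\Gamma^{-1}$.

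Nonlinear functionals have been treated one at a time. For impulse responses at fixed horizons, see Krampe, Paparoditis and Trenkler (2023), Adamek, Smeekes and Wilms (2024) and Dettaa and Wang (2024). For partial coherences, see Krampe and Paparoditis (2025). The first of these papers explains that neither the usual delta method nor the usual residual bootstrap carries over to high dimensions. To our knowledge, none of the sparsity conditions in this literature on nonlinear functionals has been shown to be necessary. The benchmark from independent data is $k\log p=o(\sqrt n)$; see Ren et al. (2015) and Cai and Guo (2017).

We show that the correct condition for a general theory is
$$k^2\log p=o(\sqrt n). \tag{2}$$

First, under (2) a single construction gives asymptotically normal estimators of all smooth functionals, including those with an infinite horizon. No $\ell_1$ bound on $\Gamma^{-1}$, $\Sigma^{-1}$ or the powers of $\mathbb A$ is needed. The estimator is a sample-split one-step estimator in the sense of Schick (1986), built on the model-implied covariance matrix of Krampe et al. (2021). A recursive bootstrap with resampled residuals estimates its distribution.

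Second, and this is the main result, no procedure can weaken (2). The known lower bounds hide $k$ weak links at one variable and give $k\log p/n$. We construct two sparse models which cannot be distinguished, although a response differs between them by an amount of order $k^2\log p/n$. This happens even for polynomial functionals. In models without sparsity, by contrast, more smoothness permits more bias reduction; see Koltchinskii and Zhilova (2021).

Section 2 introduces the estimators and derives their limit. Section 3 treats the bootstrap and tests of many hypotheses. Section 4 contains the lower bounds and Section 5 concludes. All proofs are in Section 6.

## 2. De-Sparsified Estimators of Smooth Functionals

### 2.1. The estimators

Fix $M\ge2$ and $\lambda\in(0,1)$. Let $\Theta$ be the set of parameters with
$$\|\mathbb A^h\|_2\le M\lambda^h\quad(h\ge0),\qquad M^{-1}I\preceq\Sigma\preceq MI.$$
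Let $\Theta(k)$ be its subset in which each row and column of $\Xi$ and $\Sigma$ has at most $k\ge1$ non-zero entries. Put $\|\theta\|=\|\Xi\|_2+\|\Sigma\|_2$, and let $\Theta^+$ be the open neighbourhood of $\Theta$ of radius $\delta_0=(1-\lambda)/(2M)$. On $\Theta^+$ define
$$\Gamma(\theta)=\sum_{h\ge0}\mathbb A^hJ\Sigma J^\top(\mathbb A^h)^\top. \tag{3}$$

We call $f:\Theta^+\to\mathbb R$ *smooth* if it is twice continuously differentiable and, for a constant $L$ not depending on $p$,
$$|Df(\theta)[H]|\le L\|H\|,\qquad |D^2f(\theta)[H,H']|\le L\|H\|\|H'\|.$$
Write $Df(\theta)[H]=\langle F_1,H_\Xi\rangle+\langle F_2,H_\Sigma\rangle$ with $F_2$ symmetric. By duality, $F_1$ and $F_2$ are bounded and locally Lipschitz in the nuclear norm, with constant $L$.

By Lemma 8 below, every entry of the following matrices is smooth:

- the impulse responses $J^\top\mathbb A^hJ$ and their cumulative or discounted sums;
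- the long-run multiplier $(I-\sum_sA^{(s)})^{-1}$;
- the autocovariance matrices, $\Gamma^{-1}$ and $\Sigma^{-1}$;
- the real and imaginary parts of the spectral density and of its inverse.

The same holds for bilinear forms of these matrices in unit vectors and for regular functions of finitely many such quantities. This covers variance decompositions, coherences and partial coherences.

We use the first $n_0\le n/2$ observations to compute an initial estimator $\hat\theta=(\hat\Xi,\hat\Sigma)$, and set $\hat\Gamma=\Gamma(\hat\theta)$. We then skip $g=\lceil\{n\log(np)\}^{1/2}\rceil$ observations. Let $\mathcal I=\{n_0+g+1,\dots,n\}$, $N=|\mathcal I|$ and $\hat\varepsilon_t=X_t-\hat\Xi W_{t-1}$. Define $\tilde\theta=(\tilde\Xi,\tilde\Sigma)$ by
$$\tilde\Xi=\hat\Xi+\frac1N\sum_{t\in\mathcal I}\hat\varepsilon_tW_{t-1}^\top\hat\Gamma^{-1},\qquad \tilde\Sigma=\frac1N\sum_{t\in\mathcal I}\hat\varepsilon_t\hat\varepsilon_t^\top. \tag{4}$$
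Apart from the split and a normalisation, $\tilde\Xi$ is the estimator of Krampe et al. (2021). Neither matrix in (4) is consistent in the spectral norm when $p>n$, so $\tilde\theta$ cannot be inserted into $f$. We insert it into the linearisation of $f$:
$$\hat f^{(de)}=f(\hat\theta)+Df(\hat\theta)[\tilde\theta-\hat\theta]. \tag{5}$$
If $\hat\theta\notin\Theta^+$, the estimator is set to zero.

The initial estimator must be accurate in the spectral norm. The row-wise lasso does not control columns, a difficulty already met by Krampe et al. (2021). We resolve it by pruning. Let $a=(\log p/n_0)^{1/2}$, and let the $j$th row of $\check\Xi$ minimise
$$\frac1{2(n_0-d)}\sum_{t=d+1}^{n_0}(X_{t;j}-\beta^\top W_{t-1})^2+C_0a\|\beta\|_1.$$
Let $z$ solve the linear program
$$\min_{z\in[0,1]^{p\times dp}}\Big\{\max_j\sum_r(1-z_{jr})\check\Xi_{jr}^2+a^2\max_r\sum_jz_{jr}\Big\}, \tag{6}$$
and put $\hat\Xi_{jr}=\check\Xi_{jr}\mathbf 1\{z_{jr}\ge1/2\}$. Finally, let $\hat\Sigma$ be the second moment matrix of the lasso residuals, hard thresholded at $C_0a$ as in Bickel and Levina (2008). We call this $\hat\theta$ the *pruned lasso*. It does not use $k$.

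### 2.2. Asymptotic distribution

**Assumption 1.**

(i) $\theta\in\Theta$ and $[\varepsilon_t]\le C$.

(ii) $\log p=o(n)$.

(iii) $\hat\theta$ is a function of $X_1,\dots,X_{n_0}$, and $\|\hat\theta-\theta\|=O_P(r_n)$ with $r_n\to0$.

Sparsity enters only through (iii), and Gaussianity is not required. Let $d_{BL}$ be the bounded Lipschitz distance between distributions, and put
$$\psi_t=\varepsilon_t^\top F_1\Gamma^{-1}W_{t-1}+\varepsilon_t^\top F_2\varepsilon_t-\langle F_2,\Sigma\rangle,$$
$$\sigma_f^2=\operatorname{tr}(F_1^\top\Sigma F_1\Gamma^{-1})+\operatorname{Var}(\varepsilon_t^\top F_2\varepsilon_t).$$

**Theorem 1.** *Under Assumption 1, for every smooth $f$,*
$$\hat f^{(de)}-f(\theta)=\frac1N\sum_{t\in\mathcal I}\psi_t+O_P(r_n^2+n^{-1})=O_P(n^{-1/2}+r_n^2).$$
*If $r_n^2=o(n^{-1/2})$, then $d_{BL}\big(\sqrt N(\hat f^{(de)}-f(\theta)),\,\mathcal N(0,\sigma_f^2)\big)\to0$.*

The variance $\sigma_f^2$ is the one that the delta method gives for least squares in fixed dimension. The next theorem verifies (iii), also under approximate sparsity.

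**Theorem 2.** *Let $\theta\in\Theta$ and let the innovations be Gaussian. Suppose that each row and column $x$ of $\Xi$ and $\Sigma$ satisfies $\sum_i\min(1,|x_i|/a)\le k$, as it does on $\Theta(k)$. If $ka\to0$ and $C_0$ is a sufficiently large constant, the pruned lasso satisfies $\|\hat\theta-\theta\|\le Cka$ with probability tending to one.*

With $n_0=\lfloor n/2\rfloor$, the error of (5) is thus $O_P(n^{-1/2}+k^2\log p/n)$. Under (2) one can choose $n_0=o(n)$ with $k^2\log p/n_0=o(n^{-1/2})$. Then $N/n\to1$, and the split has no first-order cost.

## 3. Bootstrap Based Inference

### 3.1. Bootstrapping de-sparsified functionals

If $F_2\ne0$, the variance $\sigma_f^2$ involves fourth moments, which Gaussian pseudo innovations do not reproduce. We therefore resample residuals.

*Step 1.* Draw $\varepsilon_1^*,\dots,\varepsilon_N^*$ with replacement from the centred residuals $\hat\varepsilon_t$, $t\in\mathcal I$. Let $\Sigma^*$ be their conditional covariance matrix.

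*Step 2.* Generate $X_t^*=\hat\Xi W_{t-1}^*+\varepsilon_t^*$ from zero starting values.

*Step 3.* Compute $\tilde\theta^*$ from the pseudo series by (4), keeping $\hat\Xi$ and $\hat\Gamma$ fixed.

*Step 4.* Put $T_f^*=\sqrt N\,Df(\hat\theta)[\tilde\theta^*-(\hat\Xi,\Sigma^*)]$.

**Theorem 3.** *Let Assumption 1 hold with $r_n^2=o(n^{-1/2})$. The distance $d_{BL}$ between the law of $\sqrt N(\hat f^{(de)}-f(\theta))$ and the conditional law of $T_f^*$ tends to zero in probability. This holds jointly for any fixed number of smooth functionals. It also holds for the suprema of the absolute values over all horizons $h\ge1$ of $f_h=e_j^\top J^\top\mathbb A^hJe_r$.*

For $p>n$ the matrix $\Sigma^*$ is singular, which is why Krampe et al. (2021, 2023) avoid this resampling scheme. The singularity does no harm here. A smooth functional depends on the innovations only through matrices of bounded nuclear norm, and these are fixed before the residuals are observed. No lasso is fitted to the pseudo series.

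### 3.2. Testing statistical hypotheses

Let $f_i$, $i\in G$, be smooth with a common constant $L$, and consider $H_0:f_i(\theta)=0$ for all $i\in G$. An example is the hypothesis that one large group of series has no long-run effect on another.

In this subsection the innovations are Gaussian, and Step 1 draws from $\mathcal N(0,\hat\Sigma)$. Let $\hat\sigma_i$ be $\sigma_{f_i}$ evaluated in the Gaussian model $\hat\theta$. Put
$$T_n=\max_{i\in G}\frac{\sqrt N|\hat f_i^{(de)}-f_i(\theta)|}{\hat\sigma_i},\qquad T_n^*=\max_{i\in G}\frac{|T_{f_i}^*|}{\hat\sigma_i}.$$

**Theorem 4.** *Let Assumption 1 hold with Gaussian innovations and $r_n^2=o((n\log n)^{-1/2})$. If $|G|\le n^b$ for some $b$ and $\min_i\sigma_{f_i}\ge c$, then*
$$\sup_x|P(T_n\le x)-P^*(T_n^*\le x)|=o_P(1).$$

The bootstrap quantiles therefore give asymptotically exact tests and simultaneous confidence intervals. For polynomial $p$ and the pruned lasso with $n_0\asymp n$, the condition on $r_n$ holds if $k^2(\log n)^{3/2}=o(\sqrt n)$.

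## 4. Lower Bounds

In this section $d=1$, $A=A^{(1)}$, and the innovations are Gaussian. We consider the following smooth functionals.

(a) $e_j^\top\varphi(A)e_r$ with $j\ne r$, where $\varphi(z)=\sum_hc_hz^h$ is a fixed power series with bounded real coefficients and $c_h\ne0$ for some $h\ge8$.

(b) A diagonal entry of $\Sigma^{-1}$, or of the inverse spectral density at any frequency.

(c) The total squared response $\|A^he_r\|_2^2$ at a fixed horizon $h\ge4$.

Class (a) contains the impulse responses and cumulative responses at each horizon $h\ge8$, present values and long-run multipliers.

**Theorem 5.** *Let $f$ be as in (a), (b) or (c). Suppose that $p\le n^b$ and $k^{2+\delta}\le\min(n,\sqrt p)$ for some $b>0$ and $\delta\in(0,1)$. Then there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat f}\ \sup_{\theta\in\Theta(k)}P_\theta\Big(|\hat f-f(\theta)|\ge c\Big(\frac1{\sqrt n}+\frac{k^2\log p}n\Big)\Big)\ge\frac14.$$
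*For (c) this remains true if $\Sigma$ is known to be diagonal.*

By Theorems 1 and 2, this is the minimax rate, and (5) attains it without knowledge of $k$. In particular, the exponent of $k$ does not grow with the horizon.

**Corollary 6.** *Let $f$ be as in (a), (b) or (c), and let $n^{1+\kappa}\le p\le n^b$ for some $\kappa>0$.*

*(i) An estimator that is $\sqrt n$-consistent uniformly over $\Theta(k)$ exists if and only if $k^2\log p=O(\sqrt n)$.*

*(ii) An estimator $\hat f$ with $\sup_{\Theta(k)}d_{BL}\big(\sqrt n(\hat f-f(\theta)),\mathcal N(0,s_n^2(\theta))\big)\to0$, for some bounded variances $s_n^2(\theta)$, exists if and only if $k^2\log p=o(\sqrt n)$.*

The idea behind Theorem 5 is as follows. A sparse tree spreads an impulse evenly over many series. Each of a set of hidden series, placed at unknown positions among decoys, is linked to about $k$ of these at random. The links have size about $(\log p/n)^{1/2}$ and cannot be detected. Together, however, they transmit an effect of order $k^2\log p/n$.

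The hidden series change the law of the visible ones by a matrix which is not sparse, so this change cannot simply be cancelled by adjusting the parameters. We therefore compare two models in which the change is exactly the same. In one, the hidden series transmit the impulse. In the other, they are only correlated with its source.

The requirement that $p$ be much larger than $n$ cannot be dropped from Corollary 6. This follows from the higher-order sample-split expansion of Koltchinskii and Li (2023).

**Proposition 7.** *Let $f$ be as in (a), (b) or (c). If $p=O(n)$ and $k\le n^{1/2-\kappa}$ for some $\kappa>0$, there is an estimator that is $\sqrt n$-consistent uniformly over $\Theta(k)$.*

## 5. Conclusions

Sparse vector autoregressions admit a delta method and a residual bootstrap for all smooth functionals. When $p$ is polynomially larger than $n$, the exact range of this theory is $k^2\log p=o(\sqrt n)$. No bias correction or bootstrap iteration can extend it.

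Condition (2) need not be necessary for each particular functional. Autocovariances require no sparsity at all, and we have not determined the rates for impulse responses at horizons below eight. Theorems 2 and 4 are proved only for Gaussian innovations. We have not studied finite sample performance.

## 6. Proofs

Put $\lambda_1=(1+\lambda)/2$.

**Lemma 8.** *On $\Theta^+$ we have $\|\mathbb A^h\|_2\le M\lambda_1^h$, and the eigenvalues of $\Sigma$, $\Gamma$ and the spectral density lie in $[c,C]$. The matrices listed in Section 2.1 have derivatives of every fixed order that are bounded in the spectral norm.*

*Proof.* Let $\theta\in\Theta$. In the expansion of $(\mathbb A+JH)^h$, a term with $i$ factors $JH$ contains at most $i+1$ powers of $\mathbb A$. Hence $\|(\mathbb A+JH)^h\|_2\le M(\lambda+M\|H\|_2)^h$, which is the first claim. It follows that the $i$th derivative of $\mathbb A^h$ is bounded by $C_ih^i\lambda_1^h$, so (3) and the other series may be differentiated term by term.

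Moreover, $\Sigma\succeq I/(2M)$ and the autoregressive polynomial is bounded on the unit circle. So the spectral density, and with it $\Gamma$, is bounded below. The rules for differentiating products and inverses complete the proof. $\square$

**Lemma 9.** *Let $\epsilon_t$ be i.i.d. and centred conditionally on a $\sigma$-field $\mathcal G$, with $[\epsilon_t]\le C$ unconditionally. Let $V_t=v_t+\sum_{l\ge0}\Psi_{t,l}\epsilon_{t-l}$, where $v_t$ and $\Psi_{t,l}$ are non-random, $\|v_t\|_2\le1$ and $\|\Psi_{t,l}\|_2\le C\lambda_1^l$. Then $[V_t]\le C$. For non-random $B$, unit vectors $u$ and sums over $N$ time points,*
$$\Big\|\sum_t\langle B,V_tV_t^\top-E(V_tV_t^\top|\mathcal G)\rangle\Big\|_{E,2}\le C\sqrt N\|B\|_*,\qquad \Big\|\sum_tu^\top(V_t-v_t)\Big\|_{E,2}\le C\sqrt N.$$

*Proof.* The bound on $[V_t]$ is Minkowski's inequality. For the rest we use the projection argument of Wu (2005). By the singular value decomposition it suffices to take $B=uv^\top$ with unit vectors $u,v$. Replacing $\epsilon_{t-l}$ by a conditionally independent copy changes $Y_t=u^\top V_tV_t^\top v$ by at most $C\lambda_1^l$ in $L^2$. The same bound therefore holds for
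$$E(Y_t|\mathcal G,\epsilon_s,s\le t-l)-E(Y_t|\mathcal G,\epsilon_s,s<t-l).$$
For fixed $l$ these variables are orthogonal in $t$. Sum over $t$ and then over $l$. The linear statistic is treated in the same way. $\square$

We apply the lemma conditionally on $\mathcal F=\sigma(\varepsilon_s:s\le n_0)$ to $V_t=(\varepsilon_t^\top,W_{t-1}^\top)^\top$, $t\in\mathcal I$. The non-zero block of $v_t$ is $\mathbb A^{t-1-n_0}W_{n_0}$. Put $\hat r=\|\hat\theta-\theta\|$. Since $g/\log(np)\to\infty$, the $\mathcal F$-measurable event
$$\mathcal E=\Big\{\hat r<\delta_0,\ \max_t\|v_t\|_2\le(np)^{-1}\Big\}$$
has probability tending to one. On $\mathcal E$, the matrix $E(V_tV_t^\top|\mathcal F)$ is within $C/n$ of $\operatorname{diag}(\Sigma,\Gamma)$ in the spectral norm.

Let $S=N^{-1}\sum_{t\in\mathcal I}V_tV_t^\top-\operatorname{diag}(\Sigma,\Gamma)$, with blocks $S_{11},S_{12},S_{22}$. For $\mathcal F$-measurable $B$ we obtain
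$$E(\langle B,S\rangle^2|\mathcal F)\le C\|B\|_*^2/N\quad\text{on }\mathcal E. \tag{7}$$

**Lemma 10.** *Under Assumption 1, the law of $N^{-1/2}\sum_{t\in\mathcal I}\psi_t$ and the conditional law of $T_f^*$ from Section 3.1 are at $d_{BL}$-distance $o(1)$ and $o_P(1)$, respectively, from $\mathcal N(0,\sigma_f^2)$.*

*Proof.* We treat $T_f^*$. The other case follows by the same argument, with the true moments in place of the bootstrap moments.

Work conditionally on $\mathcal F$ and on $\mathcal E$. Norms refer to the joint randomness of the remaining data and the resampling. Put $\Pi=\hat F_1\hat\Gamma^{-1}$ and $\tau=\hat r+N^{-1/2}$, where $\hat F_i=F_i(\hat\theta)$. Then $T_f^*=N^{-1/2}\sum_t\psi_t^*$ with the martingale differences
$$\psi_t^*=\varepsilon_t^{*\top}\Pi W_{t-1}^*+\varepsilon_t^{*\top}\hat F_2\varepsilon_t^*-\langle\hat F_2,\Sigma^*\rangle.$$
Let $\bar W$ and $\bar\Gamma$ be the averages of $W_{t-1}^*$ and $W_{t-1}^*W_{t-1}^{*\top}$. The average conditional variance of the $\psi_t^*$ is
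$$\operatorname{tr}(\Pi^\top\Sigma^*\Pi\bar\Gamma)+2E^*\big[(\varepsilon^{*\top}\hat F_2\varepsilon^*)\varepsilon^{*\top}\big]\Pi\bar W+\operatorname{Var}^*(\varepsilon^{*\top}\hat F_2\varepsilon^*). \tag{8}$$

We have $\hat\varepsilon_t-\varepsilon_t=(\Xi-\hat\Xi)W_{t-1}$, and $[N^{-1}\sum_t\varepsilon_t]\le CN^{-1/2}$ by the Marcinkiewicz–Zygmund inequality. So each centred residual differs from $\varepsilon_t$ by at most $C\tau$ in $[\cdot]$, and $[\varepsilon^*]\le C$. By Hölder's inequality and the independence of the $\varepsilon_t$, for unit vectors $u_i$ and $q\le4$,
$$\Big\|E^*\prod_{i\le q}u_i^\top\varepsilon^*-E\prod_{i\le q}u_i^\top\varepsilon\Big\|_{E,2}\le C\tau. \tag{9}$$
Next,
$$E^*\bar\Gamma=\sum_h\Big(1-\frac{h+1}N\Big)_+\hat{\mathbb A}^hJ\Sigma^*J^\top(\hat{\mathbb A}^h)^\top.$$
Apply (9) to each term, and use Lemma 8 and Lemma 9 with $\mathcal G$ generated by the data. This gives $\|u^\top(\bar\Gamma-\Gamma)v\|_{E,2}\le C\tau$ and $\|u^\top\bar W\|_{E,2}\le C\tau$ for all unit vectors $u,v$.

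Insert the singular value decompositions of $\Pi$ and $\hat F_2$ into (8). Their nuclear norms are bounded, and they are within $C\hat r$ of $F_1\Gamma^{-1}$ and $F_2$ in that norm. By the Cauchy–Schwarz inequality, (8) is within $C\tau$ of $\sigma_f^2$ in $L^1$. The same decompositions give $\|\psi_t^*\|_{E,4}\le C$.

Thus the variance condition and Lyapunov's condition of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) hold in probability. As $\sigma_f^2$ is bounded, the claim follows by passing to subsequences. $\square$

**Proof of Theorem 1.** Work on $\mathcal E$ and put $\Delta=\Xi-\hat\Xi$. By Taylor's formula,
$$\big|\hat f^{(de)}-f(\theta)-Df(\hat\theta)[\tilde\theta-\theta]\big|\le L\hat r^2.$$
From (4),
$$\tilde\Xi-\Xi=(S_{12}+\Delta S_{22})\hat\Gamma^{-1}+\Delta(\Gamma\hat\Gamma^{-1}-I),$$
$$\tilde\Sigma-\Sigma=(I,\Delta)S(I,\Delta)^\top+\Delta\Gamma\Delta^\top.$$
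By Lemma 8, the last term in each line has spectral norm at most $C\hat r^2$. The other terms are linear in $S$. Therefore
$$|\hat f^{(de)}-f(\theta)-\langle\hat B,S\rangle|\le CL\hat r^2 \tag{10}$$
for a symmetric $\mathcal F$-measurable matrix $\hat B$.

Let $B$ be the value of $\hat B$ at $\hat\theta=\theta$, so that $\langle B,S\rangle=N^{-1}\sum_t\psi_t$. The matrix $\hat B$ is a sum of products of one $\hat F_i$ with factors that are bounded and Lipschitz in the spectral norm. Hence $\|B\|_*\le CL$ and $\|\hat B-B\|_*\le CL\hat r$. By (7), $\langle\hat B-B,S\rangle=O_P(r_nN^{-1/2})=O_P(r_n^2+n^{-1})$. Lemma 10 completes the proof. $\square$

**Proof of Theorem 2.** Let $\check\Gamma$ be the Gram matrix of the lasso. Propositions 2.4 and 4.2 of Basu and Michailidis (2015) give the following with probability tending to one:

- all sample second moments of $V_t$ on the initial stretch are within $C_1a$ of their means;
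- $v^\top\check\Gamma v\ge c\|v\|_2^2-Ca^2\|v\|_1^2$ for all $v$.

Take $C_0\ge4C_1$. Let $\Xi^0$ retain the entries of $\Xi$ of modulus at least $a$. It has at most $k$ non-zero entries per row and column. The rows and columns of $\Xi-\Xi^0$ have $\ell_1$ norm at most $ka$. Hence $\|\Xi-\Xi^0\|_2\le ka$, and the rows of $\Xi-\Xi^0$ have squared length at most $ka^2$.

For a row $v$ of $\check\Xi-\Xi$, the basic inequality of the lasso gives
$$v^\top\check\Gamma v+C_0a\|v\|_1\le4C_0a(\sqrt k\|v\|_2+ka).$$
Together with the lower bound on $\check\Gamma$ and $ka^2\to0$, this yields
$$\|v\|_2^2+v^\top\check\Gamma v+a\|v\|_1\le Cka^2. \tag{11}$$

By (11), the point $z_{jr}=\mathbf 1\{\Xi^0_{jr}\ne0\}$ has value at most $Cka^2$ in (6). So does the minimiser, and rounding at $1/2$ at most doubles each of the two terms. Thus $H=\hat\Xi-\Xi^0$ has at most $Ck$ non-zero entries per column, and its rows have squared length at most $Cka^2$. By the Cauchy–Schwarz inequality,
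$$\|Hu\|_2^2\le Cka^2\sum_j\sum_{r:H_{jr}\ne0}u_r^2\le Ck^2a^2\|u\|_2^2.$$

Again by (11), the residual second moments are within $C_1a+Cka^2\le2C_1a$ of the entries of $\Sigma$. After thresholding, $|\hat\Sigma_{ij}-\Sigma_{ij}|\le C\min(a,|\Sigma_{ij}|)$. The row sums of these bounds are at most $Cka$, so $\|\hat\Sigma-\Sigma\|_2\le Cka$. $\square$

**Proof of Theorem 3.** The first claim follows from Theorem 1 and Lemma 10. Both statistics are linear in $f$, so the Cramér–Wold device gives the second.

The functional $f_h$ has constant $L_h\le Ch^2\lambda_1^h$. By (7), (10) and Lemma 9, both of its statistics have first absolute moment at most $CL_h(1+\sqrt N\hat r^2)$, conditionally on $\mathcal F$ and on $\mathcal E$. Since $\sum_hL_h<\infty$, the third claim reduces to the second. $\square$

**Proof of Theorem 4.** We use the following result of Chernozhukov et al. (2022). Suppose that $Y\in\mathbb R^q$ satisfies $E[Y_i\phi(Y)]=\sum_jE[\tau_{ij}\partial_j\phi(Y)]$ for smooth $\phi$. If $Z\sim\mathcal N(0,V)$ and $\min_iV_{ii}\ge c$, then
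$$\sup_y|P(Y\le y)-P(Z\le y)|\le C\Big(E\max_{i,j}|\tau_{ij}-V_{ij}|\Big)^{1/2}\log(2q).$$
The application to quadratic forms follows Koike (2019).

Condition on $\mathcal F$ and work on $\mathcal E$. Up to errors that are $O_P(n^{-1/2})$ uniformly in $i$, the variable $\sqrt N\langle\hat B_i,S\rangle/\hat\sigma_i$ equals $Y_i=\xi^\top Q_i\xi-\operatorname{tr}Q_i$. Here $\xi$ is standard normal and
$$Q_i=N^{-1/2}\Upsilon^{1/2}(I_N\otimes\hat B_i)\Upsilon^{1/2}/\hat\sigma_i,$$
where $\Upsilon$ is the conditional covariance matrix of $(V_t)_{t\in\mathcal I}$. Since $\|\Upsilon\|_2\le C$, we have $\|Q_i\|_F\le C$ and $\|Q_i\|_2\le CN^{-1/2}$.

Gaussian integration by parts gives $\tau_{ij}=2\xi^\top Q_iQ_j\xi$. As $\|Q_iQ_j\|_F\le CN^{-1/2}$, the sub-exponential tail of Gaussian quadratic forms gives
$$E\max_{i,j}|\tau_{ij}-E\tau_{ij}|\le CN^{-1/2}\log n.$$
By (7) and $\|\hat B_i-B_i\|_*\le C\hat r$, the covariance $E\tau_{ij}$ is within $C(\hat r+n^{-1/2})$ of the correlation $V_{ij}$ between the variables $\psi_t$ of $f_i$ and $f_j$.

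Applied to $(Y,-Y)$, the cited result shows that $\max_i|Y_i|$ and $\max_i|Z_i|$ are at Kolmogorov distance $o_P(1)$. The same argument applies to $T_n^*$, with the same $Z$.

By (10), $T_n-\max_i|Y_i|=o_P((\log n)^{-1/2})$. This is negligible, because by Nazarov's inequality $\max_i|Z_i|$ gives probability at most $Ct\sqrt{\log n}$ to any interval of length $t$. $\square$

**Proof of Theorem 5.** Put $\rho=\lambda/2$. In case (a) fix $h\ge8$ with $c_h\ne0$, and in case (b) put $h=8$.

The bound $cn^{-1/2}$ follows from two parameter points. For (a) and (c), take $\Sigma=I$ and let $A$ be a single path of $h$ links of weight $\rho$ from $r$ to another series $j$. Then change the last weight by $cn^{-1/2}$. For (b), take $A=0$ and $\Sigma=I$, and change one variance by $cn^{-1/2}$. In each case the Kullback–Leibler divergence is at most $Cc^2$.

We may therefore assume $k\ge n^{1/5}$, so that $\log k\asymp\log p$. We construct two priors on $\Theta(k)$ whose mixtures are at total variation distance $o(1)$ and whose values of $f$ are separated by $ck^2\log k/n$. Le Cam's argument then gives the theorem. Steps 1 to 5 treat (a) and (b).

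*Step 1: trees and weak links.* Put
$$q=\lceil k^{(2+\delta)/3}\rceil,\qquad \ell=q^3,\qquad m=\lfloor k/8\rfloor,\qquad \mu^2=\vartheta/n,\qquad \vartheta=c_0\log k,$$
where $c_0>0$ is chosen in Step 5. For large $n$ we have $q\le m$, and $m\mu\to0$.

Let $\mathcal T$ be the rooted $q$-ary tree of depth three. It has $\ell$ leaves. In $\mathbb R^{\mathcal T}$, let $e_0$ be the indicator of the root and $v$ the unit vector that is constant on the leaves and zero elsewhere.

For $i=1,2,3$, let $P_i$ have the entry $1/(4\sqrt q)$ at each position (child, parent) with the child at depth $i$, and zeros elsewhere. Put $P_0=0$ and $R_i=I-\sum_{i'>i}P_{i'}$. Since $P_iP_{i'}=0$ unless $i'=i-1$,
$$R_i=(I+P_i)R_{i-1},\qquad R_3=I,\qquad \|R_i-I\|_2\le\tfrac14,\qquad P_3P_2P_1e_0=4^{-3}v. \tag{12}$$

Call a matrix in $\{0,\mu\}^{\mathcal T\times\ell}$ *admissible* if it vanishes outside the leaves, each column has exactly $m$ non-zero entries, and each row has at most $2m$. Circulant matrices provide examples. An admissible $D$ satisfies
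$$\|D\|_2\le\sqrt2\,m\mu,\qquad R_iD=D,\qquad D^\top v=m\mu\,\ell^{-1/2}(1,\dots,1)^\top. \tag{13}$$
Draw $D$ and $\tilde D$ independently and uniformly from the admissible matrices. Denote their columns by $D_l$ and $\tilde D_l$.

*Step 2: the two models.* Let $\xi^{(i)},\xi'^{(i)}$ for $0\le i\le3$, and $\eta^{(i)}$ for $5\le i\le h$, be standard normal in $\mathbb R^{\mathcal T}$. Let $\zeta^{(0)},\dots,\zeta^{(4)}$ be standard normal in $\mathbb R^\ell$. These vectors are jointly Gaussian and uncorrelated, except that
$$\operatorname{Cov}(\xi'^{(i)},\zeta^{(i)})=D,\qquad 0\le i\le3.$$
With variables of index $-1$ equal to zero, define
$$\begin{aligned}
x^{(i)}&=\rho(I+P_i)x^{(i-1)}+R_i\xi^{(i)}, &&0\le i\le3,\\
x'^{(i)}&=\rho(I+P_i)x'^{(i-1)}+R_i\xi'^{(i)}, &&0\le i\le3,\\
z^{(i)}&=\rho z^{(i-1)}+\zeta^{(i)}, &&0\le i\le3,\\
z^{(4)}&=\rho z^{(3)}+\rho D^\top x^{(3)}+\sigma\zeta^{(4)},\\
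y^{(5)}&=\rho\tilde Dz^{(4)}+\eta^{(5)},\\
y^{(i)}&=\rho P_{9-i}^\top y^{(i-1)}+\eta^{(i)}, &&6\le i\le8,\\
y^{(i)}&=\rho y^{(i-1)}+\eta^{(i)}, &&8<i\le h.
\end{aligned} \tag{14}$$
By (12), $x^{(3)}=\sum_{i\le3}\rho^{3-i}\xi^{(i)}$. Choose $\sigma^2=1-m\mu^2\sum_{i=1}^4\rho^{2i}$. Then
$$\omega_l=\big(\zeta_l^{(0)},\dots,\zeta_l^{(3)},\ \rho D_l^\top x^{(3)}+\sigma\zeta_l^{(4)}\big)$$
is standard normal in $\mathbb R^5$, and $z_l^{(i)}=\rho z_l^{(i-1)}+\omega_l^{(i)}$ for $0\le i\le4$.

A *decoy* is such a chain of five variables driven by an independent standard normal vector. Put $\nu=\lfloor p/(10\ell)\rfloor$. For each $l$, form a *pool* of $\nu$ chains. The chain $z_l$ occupies a uniformly chosen position, and decoys occupy the others. Add independent standard normal variables until there are $p$ in all.

The upper index of a variable is its *layer*, and the added variables have layer $0$. Given $D$, $\tilde D$ and the positions, take independent copies of this system indexed by $\mathbb Z$. At time $t$, let each variable of layer $i$ take its value from copy $t-i$. Links go from one layer to the next, and innovations are correlated only within layers. So this defines a stationary Gaussian VAR(1), which we call Model 1.

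Model 2 is obtained by exchanging the series $x$ and $x'$. In both models, $r$ is the root of $x^{(0)}$ and $j$ is the root of $y^{(h)}$.

Each row and column of $A$ has at most $2m$ non-zero entries. The matrix $R_iR_i^\top$ links a node only to its parent, children and siblings, so each row of $\Sigma$ has at most $2q+1+2m\le k$ non-zero entries. By (12) and (13), for large $n$ we have $\|A\|_2\le2\rho=\lambda$ and $I/2\preceq\Sigma\preceq2I$. Both models therefore lie in $\Theta(k)$.

*Step 3: separation.* Every path from $r$ to $j$ has length $h$. In Model 1, (12) and (13) give
$$e_j^\top\varphi(A)e_r=c_h\rho^h4^{-6}v^\top\tilde DD^\top v=c_h\rho^h4^{-6}m^2\mu^2.$$
In Model 2 there is no such path, and the value is zero.

For (b), let $u=R_0^{-1}e_0$, which equals $4^{-3}v$ on the leaves. In Model 1, $(\Sigma^{-1})_{rr}=\|u\|_2^2$. In Model 2, the Schur complement formula gives
$$(\Sigma^{-1})_{rr}=u^\top(I-DD^\top)^{-1}u\ge\|u\|_2^2+4^{-6}m^2\mu^2.$$
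The vector $Ae_r$ equals $\rho R_1u$ in $x^{(1)}$ and vanishes elsewhere. Hence, in both models and at every frequency, the $(r,r)$ entry of the inverse spectral density is $2\pi(1+\rho^2)(\Sigma^{-1})_{rr}$. In all cases the separation is at least $ck^2\log k/n$.

*Step 4: reduction to one pool.* The sample involves $n+h$ copies of (14). Over these copies, let $Y$ collect $(\xi,\xi',y^{(5)})$, and let $\Omega_l$ collect the driving vectors of pool $l$ in the order of their positions. The sample is obtained from $(Y,\Omega_1,\dots,\Omega_\ell)$ and independent noise by one fixed map.

It thus suffices to compare the laws $\mathbb P_1,\mathbb P_2$ of this vector in the two models, averaged over $D$, $\tilde D$ and the positions. Given $D$, in Model 1,
$$\operatorname{Cov}(z^{(4)},\xi^{(i)})=\rho^{4-i}D^\top=\operatorname{Cov}(z^{(4)},\xi'^{(i)}).$$
So the Gaussian law of $(\xi,\xi',z^{(4)})$ is invariant under exchanging $\xi$ and $\xi'$. Consequently, $Y$ has exactly the same law in both models.

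Let $\mathbb Q$ be the product of this law and the standard normal law of the pools. By symmetry and Pinsker's inequality, it suffices to show that $KL(\mathbb P_1\|\mathbb Q)\to0$.

Write $\mathcal N$ for a standard normal law. For fixed $l$, let $\mathcal D_l$ consist of all columns of $D$ and $\tilde D$ except the $l$th. Let $\mathcal H_l$ consist of $\mathcal D_l$, all $\zeta_{l'}^{(i)}$ with $l'\ne l$, and the positions and decoys of the other pools. Those pools are functions of $(Y,\mathcal H_l)$. The chain rule and convexity give
$$KL(\mathbb P_1\|\mathbb Q)\le\sum_{l=1}^\ell E\,KL\big(\mathcal L(\Omega_l|Y,\mathcal H_l)\,\|\,\mathcal N\big). \tag{15}$$

Put $K=(I-\sum_{l'\ne l}D_{l'}D_{l'}^\top)^{-1}$. The subtracted matrix has non-negative entries and row sums at most $2m^2\mu^2\le1/2$. By the Neumann series, $K-I$ has non-negative entries and $K$ has row sums at most $2$.

In each copy, let $U$ consist of the nine vectors
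$$\xi^{(i)}\ \ (i\le3),\qquad K^{1/2}\Big(\xi'^{(i)}-\sum_{l'\ne l}D_{l'}\zeta_{l'}^{(i)}\Big)\ \ (i\le3),\qquad \rho\tilde D_lz_l^{(4)}+\eta^{(5)}.$$
Given $\mathcal H_l$, the vectors $U$ and $Y$ determine each other. Given $D$ and $\tilde D$, the vector $(U,\omega_l)$ is uncorrelated with the $\zeta_{l'}^{(i)}$, $l'\ne l$, whose law does not depend on $D,\tilde D$. Hence, given $\mathcal D_l$, the pair $(U,\Omega_l)$ is independent of the rest of $\mathcal H_l$.

The $l$th term of (15) is therefore at most
$$E\,KL\big(\mathcal L(U,\Omega_l|\mathcal D_l)\,\|\,\mathcal N\big)\le E\,\chi^2\big(\mathcal L(U,\Omega_l|\mathcal D_l)\,\|\,\mathcal N\big). \tag{16}$$

*Step 5: one pool.* Fix $\mathcal D_l$. Let $B$ be the block diagonal matrix whose nine diagonal blocks are $D_l$ (four times), $K^{1/2}D_l$ (four times) and $\tilde D_l$. Given $D_l$ and $\tilde D_l$, one copy of $(U,\omega_l)$ is centred Gaussian with covariance $I+H$, where
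$$H=\begin{pmatrix}B&0\\0&I_5\end{pmatrix}\Phi\begin{pmatrix}B&0\\0&I_5\end{pmatrix}^{\!\top},\qquad \Phi=\begin{pmatrix}\Phi_1&\Phi_2\\\Phi_2^\top&0\end{pmatrix}.$$
The $14\times14$ matrix $\Phi$ depends only on $\rho$. Indeed, the first eight blocks of $U$ are jointly standard normal. Their covariances with the coordinates of $\omega_l$ are fixed multiples of $D_l$ or $K^{1/2}D_l$, and $z_l^{(4)}$ is a fixed linear form in $\omega_l$. Note that $\|H\|_2\to0$.

Let a prime on $D_l,\tilde D_l,B,H$ denote a second, independent draw given $\mathcal D_l$. Put
$$s=D_l^\top KD_l'+\tilde D_l^\top\tilde D_l'\le3m\mu^2.$$
The matrix $O=B^\top B'$ is diagonal with entries in $[0,s]$. We use the Gaussian identity
$$\int\phi_{I+H}\,\phi_{I+H'}/\phi_I=\det(I-HH')^{-1/2},$$
as in Cai and Zhou (2012), where $\phi_V$ is the density of $\mathcal N(0,V)$. With $\tilde O=\operatorname{diag}(O,I_5)$,
$$\det(I-HH')=\det(I_{14}-\Phi\tilde O\Phi\tilde O)\ge1-Cs,$$
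because $\tilde O\Phi\tilde O$ vanishes at $O=0$. For $U$ alone, the determinant is $\det(I_9-\Phi_1O\Phi_1O)\ge1-Cs^2$.

In the second moment of the likelihood ratio, the two draws choose the same position with probability $1/\nu$. Otherwise the two chains integrate out separately, and only the laws of $U$ remain. Thus the $\chi^2$ divergence in (16) is at most
$$E(e^{Cns^2}-1)+\nu^{-1}E(e^{Cns}-1)\le C\Big(\frac1n+\frac1\nu\Big)E(e^{C'ns}-1). \tag{17}$$
Here we used $e^{Cns^2}-1\le Cn^{-1}(ns)^2e^{Cns}$ for $s\le1$.

Given $\mathcal D_l$, the support of $D_l$ is a uniform $m$-subset of the leaves used fewer than $2m$ times by the other columns. There are at least $\ell/2$ such leaves. The vector $w=KD_l'/\mu$ has entries in $[0,2]$ and sum at most $2m$.

Sampling with replacement increases the exponential moments of a sum (Hoeffding, 1963, Theorem 4). Together with convexity, this gives
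$$E\big(e^{C'nD_l^\top KD_l'}\,\big|\,D_l'\big)\le\Big(1+\frac2\ell\sum_i(e^{C'\vartheta w_i}-1)\Big)^m\le\exp\big(2m^2e^{2C'\vartheta}/\ell\big).$$
The independent second summand of $s$ obeys the same bound.

Choose $c_0$ so that $e^{2C'\vartheta}\le k^{\delta/2}$. Since $\ell\asymp k^{2+\delta}$, we get $E(e^{C'ns}-1)\le Ck^{2+\delta/2}/\ell$. By assumption, $\min(n,\nu)\ge ck^{2+\delta}$. Now (15)–(17) yield
$$KL(\mathbb P_1\|\mathbb Q)\le Ck^{2+\delta/2}\Big(\frac1n+\frac1\nu\Big)\le Ck^{-\delta/2}\to0.$$

*Step 6: functional (c).* Use independent standard normal $\xi^{(i)}$ and $\zeta_l$. Put $x^{(i)}=\rho P_ix^{(i-1)}+\xi^{(i)}$ for $0\le i\le3$ and $x^{(i)}=\rho x^{(i-1)}+\xi^{(i)}$ for $3<i<h$. In layer $h$, hide the scalar variables
$$\omega_l=\rho D_l^\top x^{(h-1)}+\sigma_l\zeta_l$$
in pools of standard normal decoys, with $\sigma_l$ chosen to give unit variance. Let $r$ be the root of $x^{(0)}$.

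This model lies in $\Theta(k)$, has diagonal $\Sigma$, and satisfies $\|A^he_r\|_2^2=\rho^{2h}4^{-6}m^2\mu^2$. Compare it with the model $D=0$, whose law is $\mathbb Q$ and whose functional is zero.

The covariance matrix $K$ of the leaves of $x^{(h-1)}$ has non-negative entries and row sums at most $(1-\rho^2)^{-1}\le2$. The bounds (15)–(17) apply with $Y=U=\xi$ and $s=D_l^\top KD_l'$. The two determinants are now $(1-\rho^2s)^2$ and $1$. The conclusion follows as in Step 5. $\square$

**Proof of Corollary 6.** Sufficiency follows from Theorems 1 and 2.

For necessity, replace $k$ by $k'=\min(k,\lfloor n^{1/4}\rfloor)$. Then $\Theta(k')\subseteq\Theta(k)$, and Theorem 5 applies with $\delta=\min(\kappa,1/2)$. If $k^2\log p/\sqrt n$ is unbounded, so is $k'^2\log p/\sqrt n$. This proves (i).

If (2) fails, then along a subsequence the two priors above have mixtures at distance $o(1)$. Their values of $f$ lie above $t_n+cn^{-1/2}$ and below $t_n-cn^{-1/2}$, respectively, for some $t_n$. An estimator as in (ii) exceeds $t_n$ with limiting probability at least $1/2+c'$ under one mixture and at most $1/2-c'$ under the other. This is a contradiction. $\square$

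**Proof of Proposition 7.** Let $\Lambda=\Lambda(\theta)$ be the covariance matrix of $(X_t^\top,X_{t-1}^\top)^\top$. The parameter $\theta$ is recovered from $\Lambda$ by regression. By Lemma 8, $f(\theta)=\bar f(\Lambda)$, where $\bar f$ has bounded derivatives of each fixed order on a spectral norm ball of fixed radius around $\Lambda$.

Compute the pruned lasso from the first half of the sample and put $\hat\Lambda=\Lambda(\hat\theta)$. Then $\|\hat\Lambda-\Lambda\|_2=O_P(n^{-\kappa/2})$. Cut the second half into $s=\lceil1/\kappa\rceil$ stretches of equal length, each preceded by a gap $g$. Let $\tilde\Lambda_1,\dots,\tilde\Lambda_s$ be their sample second moment matrices. Since $p=O(n)$, Proposition 2.4 of Basu and Michailidis (2015) and a net of the sphere give $\|\tilde\Lambda_i-\Lambda\|_2=O_P(1)$.

Consider the estimator
$$\sum_{i=0}^s\frac1{i!}D^i\bar f(\hat\Lambda)[\tilde\Lambda_1-\hat\Lambda,\dots,\tilde\Lambda_i-\hat\Lambda],$$
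and split each argument as $(\tilde\Lambda_l-\Lambda)+(\Lambda-\hat\Lambda)$. The terms containing no $\tilde\Lambda_l-\Lambda$ form a Taylor polynomial, which equals $f(\theta)+O_P(n^{-\kappa(s+1)/2})$.

Every other term is linear in its last factor $\tilde\Lambda_l-\Lambda$. Its coefficient matrix depends only on earlier stretches and has nuclear norm $O_P(1)$. By (7), applied to stretch $l$, the term is $O_P(n^{-1/2})$. $\square$
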